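\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\bx}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\pto}{\xrightarrow{p}}

\title{The phase transition of principal component analysis under linkage disequilibrium generated by drift and recombination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of principal component analysis (PCA) for genotype data either assumes independent markers or takes their correlation matrix as given. It therefore does not say how much population structure can be seen through linkage disequilibrium (LD). We answer this question in the neutral Wright--Fisher diffusion with recombination, for an equilibrium population that has recently divided into finitely many subpopulations. The sample size $n$ grows in proportion to an explicit effective number $M$ of chromosome segments. We obtain the exact fraction of the ancestry signal carried by the leading $o(n)$ principal components, and the sharp threshold below which it is zero. For dense markers and two equal subpopulations the threshold is $F_{ST}=1/(2M)+\{1/(4M^2)+1/(nM)\}^{1/2}$, which exceeds $1/M$ for every value of $n/M$. Above it, leave-one-out scores along the informative direction shrink by the factor $nF_{ST}/(1+nF_{ST})$, whatever the amount of LD. Finally, we prove that whitening the genome segment by segment removes the loss due to LD, up to an arbitrarily small error. With dense markers, the leading $o(n)$ whitened components carry nearly all of the signal whenever $nF_{ST}$ has a positive limit.
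\end{abstract}

\section{Introduction}

PCA of a genotype matrix is the usual way to measure ancestry and to control for it in association studies \cite{price}. Two facts from random matrix theory guide its use. The first is a phase transition. With $n$ individuals from two equal subpopulations and $p$ independent markers, PCA reveals the subpopulations when their divergence $F_{ST}$ exceeds $(np)^{-1/2}$, and not otherwise \cite{ppr,bbp,paul}. The second is that the principal component (PC) scores predicted for new individuals are shrunk toward zero \cite{lzw}.

Real markers are in linkage disequilibrium. For this reason Dey and Lee \cite{dl} studied PCA under the generalized spiked population model \cite{by}. They expressed the accuracy and the shrinkage of PC scores through a population spike and the distribution of the other population eigenvalues. Both are inputs to that model, so it cannot tell a geneticist how large $F_{ST}$ must be, or whether a larger sample will help. It also represents genotypes as linear transformations of independent variables, which is not how they arise. A single process, genetic drift, creates both the differences between subpopulations and the LD that hides them.

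Other work has not closed this gap. The theory of spiked separable matrices \cite{dy} keeps the linear representation and takes both covariances as given. McVean \cite{mcvean} related the expected relationship matrix to coalescence times, which describes the signal but not the noise. The closest work is that of Feldman and Rosset \cite{fr}, who derive a phase transition from a Wright--Fisher model with migration. Their loci are independent. We know of no earlier derivation of the threshold from a genetic model with linked loci.

In this paper the genotypes are generated by drift, mutation, recombination and recent subdivision, and are then filtered, centered and standardized as in practice. We let $n$ grow in proportion to the effective number $M$ of chromosome segments, and obtain three main results. First, we find the threshold of PCA and its accuracy above the threshold. The threshold is strictly higher than the one given by inserting an effective number of markers into the classical formula, and on the $F_{ST}$ scale it never falls below $1/M$. Second, the shrinkage factor does not depend on LD at all, and the estimator of it in \cite{dl} remains consistent. Third, the loss caused by LD can be avoided: a simple modification of PCA comes arbitrarily close to the accuracy that PCA would have with unlinked markers. All statements concern a vanishing fraction of the PCs taken together. We do not prove that the signal lies in a single PC.

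The proofs rest on a bound for all joint moments of multi-locus LD coefficients, together with their leading terms. The two-locus case is classical \cite{ok}. Expansions for many loosely linked loci appear in \cite{bs} and in Lambert, Mir\'o Pina and Schertzer \cite{lms}, where products of inverse recombination distances and a logarithmic scale along the chromosome already play the main role. Here we must also track the cancellations caused by centering, and the coalescences that occur within subpopulations. Sorting matrix moments by graphs with edge-disjoint cycles is a familiar device in free probability; see \cite{male}.

Section 2 defines the model. Section 3 describes how the ancestry signal is spread over the spectrum, and Section 4 derives the threshold and the shrinkage factor. Section 5 presents the modified PCA, and Section 6 discusses what remains open. The proofs are in the Appendix.

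\section{Wright--Fisher model with recombination}

The genome has $C$ chromosomes, each with $L$ equally spaced biallelic loci, and $N=CL$. Chromosomes evolve independently. For one chromosome, a population is a probability distribution $\nu$ on haplotypes $\eta\in\{0,1\}^L$. It follows the Wright--Fisher diffusion \cite[Chapter 10]{ek} with generator $\cL_{dr}+\cL_{mut}+\cL_{rec}$. Here
\[
\cL_{dr}=\frac12\sum_{\eta,\eta'}\nu(\eta)\{\delta_{\eta\eta'}-\nu(\eta')\}\,\partial_{\nu(\eta)}\partial_{\nu(\eta')},
\]
and $\cL_{mut}$ and $\cL_{rec}$ are the derivatives along the vector fields
\[
\mu\sum_{x=1}^L(\nu^x-\nu)\qquad\text{and}\qquad \varrho\sum_{x=1}^{L-1}(\nu_{\le x}\otimes\nu_{>x}-\nu).
\]
The distribution $\nu^x$ is obtained by replacing the allele at $x$ with a fair coin, and $\nu_{\le x},\nu_{>x}$ are marginals. Time is measured in units of $2N_e$ generations, so $\varrho$ is $2N_e$ times the marker spacing in morgans.

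The ancestral population is drawn from the stationary distribution. Its allele frequencies $f_x$ then have the Beta$(\mu,\mu)$ law. It divides into $J\ge2$ subpopulations $\nu_1,\dots,\nu_J$, which start from the ancestral state and evolve for a time $\tau/n$. In subpopulation $j$ the operator $\cL_{dr}$ is multiplied by $c_j>0$, the inverse of its relative size. Migration adds the vector field $n\sum_{j'}Q_{jj'}(\nu_{j'}-\nu_j)$, where $Q$ is a rate matrix, possibly zero.

We then sample $n_j$ diploid individuals from subpopulation $j$, with $\sum n_j=n$. Each genotype is the sum of two independent haplotypes. Let $G_x\in\{0,1,2\}^n$ be the genotypes at locus $x$ and $\hat f_x$ the sample allele frequency. We keep the $p$ loci with $\hat f_x\in[\delta,1-\delta]$, and form the $n\times p$ matrix $X$ with columns
\[
(G_x-2\hat f_x\one)\big/\{2\hat f_x(1-\hat f_x)\}^{1/2}.
\]
The matrix $K=XX^T/p$ has eigenvalues $d_1\ge\dots\ge d_n$ and orthonormal eigenvectors $v_1,\dots,v_n$, which are the normalized sample PC scores.

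Let $\phi$ be the Beta$(\mu,\mu)$ probability of $[\delta,1-\delta]$, and put $M=\varrho N/\log L$. To first order, $M$ is the effective number of chromosome segments used in genomic prediction \cite{goddard}. We make the following assumptions as $n\to\infty$.
\begin{enumerate}[(A)]
\item The quantities $J,c_j,Q$, $\tau>0$, $\mu>0$ and $\delta\in(0,1/2)$ are fixed, and $n_j/n\to\pi_j>0$.
\item $L\to\infty$, and $\varrho$ is bounded away from zero. The number $C\ge1$ may be fixed or vary with $n$.
\item $n/M\to\alpha\in(0,\infty)$ and $n/(\phi N)\to y\in[0,\infty)$.
\end{enumerate}
We will see that $p/N\pto\phi$, so that $y$ is the limit of $n/p$. A fixed marker spacing gives $y=0$, and we call this the case of \emph{dense markers}. The case $y>0$ describes thinned markers, with $\varrho$ of order $\log L$.

The history enters through the matrices
\[
\Theta=2\int_0^\tau e^{tQ}\,\mathrm{diag}(c_j)\,e^{tQ^T}dt,\qquad \cT_{jj'}=\sqrt{\pi_j\pi_{j'}}\,\Theta_{jj'}.
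\]
To first order, $\Theta_{jj'}/(2n)$ is the probability that two lineages from $j$ and $j'$ coalesce more recently than the division. Let $P$ be the projection of $\mathbb R^J$ orthogonal to $(\sqrt{\pi_j})_j$, and let the $j$th column of the $n\times J$ matrix $U$ be the indicator of subpopulation $j$ divided by $\sqrt{n_j}$. If $a=Pa$ is a unit eigenvector of $P\cT P$ with eigenvalue $\theta$, we call $u=Ua$ an \emph{ancestry axis of strength $\theta$}. For two equally sampled subpopulations of equal size without migration, $u$ is the contrast between them and $\theta=\lim nF_{ST}$.

For comparison we recall what is known in the generalized spiked population model. It is not used in our proofs.

\begin{result}[\cite{by,dl}]
Let the data matrix be $Y\Sigma^{1/2}$, where $Y$ has i.i.d.\ standardized entries with finite fourth moment, $p/n\to\gamma<\infty$, and $\Sigma$ has bounded norm and follows the generalized spiked population model. The sample eigenvalue $d$ of a simple distant spike $\lambda$ has a deterministic limit. The asymptotic shrinkage factor of the predicted scores is the limit of $\lambda/d$, and is consistently estimated by
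\begin{equation}\label{eq:dest}
\Big\{1+\frac1n\sum_{k}\frac{d_k}{d-d_k}\Big\}^{-1},
\end{equation}
where the sum runs over the non-spiked sample eigenvalues.
\end{result}

\section{Spectral distribution of an ancestry axis}

Define, for $\theta>0$,
\begin{equation}\label{eq:dA}
d(\theta)=(1+\theta)\Big(1+\frac y\theta\Big)e^{\alpha/\theta},\qquad
\cA(\theta)=1-\frac{1+\theta}{\theta}\Big(\frac{y}{\theta+y}+\frac\alpha\theta\Big).
\end{equation}
The number $\langle u,v_k\rangle^2$ is the fraction of the axis $u$ explained by the $k$th PC. The next theorem shows how these fractions are distributed over the spectrum.

\begin{theorem}\label{thm:measure}
Suppose (A)--(C) hold and $u$ is an ancestry axis of strength $\theta$. Then, weakly in probability,
\[
\sum_{k}\langle u,v_k\rangle^2\delta_{d_k}\to F_\theta,\qquad \frac1n\sum_k\delta_{d_k}\to F_0 .
\]
The limits are compactly supported probability measures. With $g(z)=\int(z-x)^{-1}dF_0(x)$ and $m(z)=zg(z)-1$, they are determined by the following identities for large $|z|$:
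\begin{equation}\label{eq:laws}
z=\frac{(1+m)(1+ym)}{m}\,e^{\alpha m},\qquad \int\frac{dF_\theta(x)}{z-x}=\frac{g(z)}{1-\theta m(z)}.
\end{equation}
\end{theorem}

The factor $e^{\alpha m}$ is the whole effect of LD. Without it the first equation defines the Mar\v cenko--Pastur law. The same factor appears in the law of free multiplicative Brownian motion \cite{biane}.

\section{Accuracy and shrinkage of the PC scores}

\subsection{The phase transition}

The function $\cA$ increases strictly from $-\infty$ to $1$. Let $\theta_*$ be its zero and $d_*=d(\theta_*)$. Equivalently, $\theta_*$ is the positive solution of
\begin{equation}\label{eq:thr}
\theta_*^2=y+\alpha(1+\theta_*)(1+y/\theta_*).
\end{equation}

\begin{theorem}\label{thm:phase}
Suppose (A)--(C) hold and $u$ is an ancestry axis of strength $\theta$. The largest point of the support of $F_0$ is $d_*$.
\begin{enumerate}[(i)]
\item If $\theta\le\theta_*$, then $\sum_{k\le k_n}\langle u,v_k\rangle^2\pto0$ for every sequence $k_n=o(n)$.
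\item If $\theta>\theta_*$, then $d(\theta)>d_*$, and for every $0<\epsilon<d(\theta)-d_*$,
\[
\sum_{k:\,|d_k-d(\theta)|<\epsilon}\langle u,v_k\rangle^2\pto\cA(\theta)>0 .
\]
Moreover, there is a sequence $k_n^0=o(n)$ such that $\sum_{k\le k_n}\langle u,v_k\rangle^2\pto\cA(\theta)$ whenever $k_n\ge k_n^0$ and $k_n=o(n)$.
\end{enumerate}
\end{theorem}

For dense markers, \eqref{eq:thr} gives $\theta_*=\{\alpha+(\alpha^2+4\alpha)^{1/2}\}/2$. For two equal subpopulations the critical divergence is therefore
\[
F_{ST}\sim\frac1{2M}+\sqrt{\frac1{4M^2}+\frac1{nM}}.
\]
Once $n$ is several times $M$, further individuals hardly lower it.

A few reference individuals are enough to extract the signal from $o(n)$ PCs. Let $\Pi$ project on the leading $k_n=o(n)$ PCs. Reveal the subpopulation of each individual independently with probability $\epsilon_n=(k_n/n)^{1/2}$. Put $\hat u_i=u_i/\epsilon_n$ for the revealed individuals and $\hat u_i=0$ for the others. Since $\max u_i^2=O(1/n)$, we have $E\|\Pi\hat u-\Pi u\|^2=O\{k_n/(n\epsilon_n)\}\to0$.

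\subsection{Asymptotic shrinkage factor}

Let $\theta>\theta_*$, and let $\chi$ be a smooth function with compact support in $(d_*,\infty)$ and $\chi(d(\theta))=1$. The loading vector $\hat e=X^T\chi(K)u/p$ is a combination of the sample PC directions whose eigenvalues lie in the support of $\chi$. If there is only one such eigenvalue, $\hat e$ is a multiple of its direction. With $X_i$ the $i$th row of $X$, the sample score of individual $i$ is $s_i=X_i\hat e$. Its predicted score is $q_i=X_i\hat e_{(i)}$, where $\hat e_{(i)}$ is computed in the same way after deleting the $i$th row of $X$ and the $i$th entry of $u$.

\begin{theorem}\label{thm:shrink}
Suppose (A)--(C) hold and $u$ is an ancestry axis of strength $\theta>\theta_*$. Then
\[
\sum_{i=1}^n\Big|q_i-\frac{\theta}{1+\theta}\,s_i\Big|\Big/\sum_{i=1}^n|s_i|\pto0 .
\]
\end{theorem}

The factor $\theta/(1+\theta)$ involves neither $\alpha$ nor $y$. It applies to the score of a typical individual, and not just to the spread of the scores.

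\subsection{Comparison with the spiked and generalized spiked models}

Setting $\alpha=0$ in \eqref{eq:dA} and \eqref{eq:thr} gives the formulas for independent markers, with threshold $\sqrt y$. A common way to allow for LD is to replace $p$ by an effective number of markers matched to the variance of the eigenvalues \cite{ppr}. The variance of $F_0$ is $y+\alpha$, so this suggests the threshold $\sqrt{y+\alpha}$. By \eqref{eq:thr},
\[
\theta_*>\max\{\sqrt{y+\alpha},\,\alpha\}.
\]
For $y=0$ and $\alpha=10$ the suggested value is $3.16$ and the true value is $10.92$. Regular pruning does not help. Keeping every $b$th locus, for fixed $b$, leaves $\alpha$ unchanged and multiplies $y$ by $b$.

In contrast, the shrinkage estimator of Dey and Lee remains valid, although the assumptions of Result 1 are not available. Fix $d'\in(d_*,d(\theta))$, restrict the sum in \eqref{eq:dest} to $d_k\le d'$, and let $d\pto d(\theta)$. Since $m(d(\theta))=1/\theta$, Theorem \ref{thm:measure} shows that \eqref{eq:dest} tends to $\theta/(1+\theta)$.

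\section{Removing the effect of LD}

The following procedure uses the same matrix $X$ and the order of the markers. It needs no phasing and no external estimate of LD.
\begin{enumerate}[(I)]
\item Divide the $N$ loci into $W$ consecutive segments whose sizes differ by at most one. Let $X_{[\sigma]}$ consist of the columns of $X$ in segment $\sigma$, and put $K_\sigma=X_{[\sigma]}X_{[\sigma]}^T/p$. Thus $K=\sum_\sigma K_\sigma$.
\item For a constant $h>0$, compute $\tilde K=\sum_{\sigma=1}^WK_\sigma(K_\sigma+hI)^{-1}$.
\item Use the eigenvectors $\tilde v_1,\tilde v_2,\dots$ of $\tilde K$, in decreasing order of eigenvalue, as scores.
\end{enumerate}
This is a ridge version of Carroll's multi-set canonical correlation analysis \cite{carroll}, applied to the segments.

\begin{theorem}\label{thm:white}
Suppose (A)--(C) hold, $u$ is an ancestry axis of strength $\theta>\sqrt y$, and $\epsilon>0$. For every sufficiently small $h$, and then every sufficiently large fixed $W$, there is a sequence $k_n=o(n)$ such that, with probability tending to one,
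\[
\sum_{k\le k_n}\langle u,\tilde v_k\rangle^2\ge\frac{\theta^2-y}{\theta(\theta+y)}-\epsilon .
\]
\end{theorem}

The fraction on the right is $\cA(\theta)$ at $\alpha=0$, the accuracy of PCA with unlinked markers. For dense markers it equals one. In that case, for $0<\theta\le\theta_*$, the leading ordinary PCs carry none of the axis and the leading whitened ones carry almost all of it. That linkage information can reveal structure missed by PCA was observed for haplotype-based methods in \cite{lawson}.

\section{Conclusions and discussion}

In the neutral model with recombination, the accuracy of PCA is governed by three numbers: the strength $\theta$ of the structure, and the ratios $y$ and $\alpha$ of the sample size to the numbers of markers and of effective segments. LD raises the threshold and places a floor under the critical $F_{ST}$. It leaves the shrinkage factor unchanged, and its effect on accuracy can be removed by whitening segments.

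Our proofs use moments of fixed order, so they do not exclude $o(n)$ further eigenvalues above $d_*$. We expect such eigenvalues to exist, because some sampled individuals share very long haplotypes by chance. Whether the signal falls in one PC after such individuals are removed is open. We give no rate of convergence and report no simulations. Since the expansion is in $\log L$, the corrections may be noticeable for real genomes. Uneven genetic maps, changes in ancestral population size, and the best accuracy attainable by any method are left for future work.

\appendix
\section{Proofs}

Assumptions (A)--(C) are in force throughout. They imply $N/n\asymp(\log L)/\varrho$, $\varrho=O(\log L)$ and $\log N=O(\log n)$.

\subsection{Proofs of the theorems}

All four theorems follow from one moment formula. Fix $W\ge1$ and a smooth function $w\ge0$ on $[0,1]$. Using the \emph{ancestral} frequencies $f_x$, define
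\[
K^w_\sigma=\frac1{2N}\sum_{x\in\text{segment }\sigma}w(f_x)(G_x-2f_x\one)(G_x-2f_x\one)^T,\qquad H=I-\one\one^T/n .
\]
Let $a_k=E\{w(f)f(1-f)\}^k$ for $f\sim\text{Beta}(\mu,\mu)$. Define $\kappa_k=\kappa_k(\alpha)$ by the triangular system
\begin{equation}\label{eq:ode}
\kappa_k'(t)=\frac k2\sum_{j=1}^{k-1}\kappa_j(t)\kappa_{k-j}(t),\qquad \kappa_k(0)=(\phi y)^{k-1}a_k,
\end{equation}
with $0^0=1$. For a non-crossing partition $\cP$ of $\{1,\dots,k\}$, put $\kappa_\cP=\prod_{S\in\cP}(\kappa_{|S|}/W)$. Let $\mathrm{out}(\cP)$ be the number of outer parts, that is, parts not nested inside another part.

\begin{lemma}\label{lem:mom}
Fix $\sigma_1,\dots,\sigma_k$, and let $\cP$ range over the non-crossing partitions on whose parts $\sigma_\cdot$ is constant. Then
\begin{align*}
(K^w_{\sigma_1}\cdots K^w_{\sigma_k})_{ii}&\to\sum_\cP\kappa_\cP\quad\text{in $L^2$, uniformly in $i$},\\
u^T(HK^w_{\sigma_1}H)\cdots(HK^w_{\sigma_k}H)u&\pto\sum_\cP\kappa_\cP(1+\theta)^{\mathrm{out}(\cP)} .
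\end{align*}
\end{lemma}

The lemma is proved in Sections A.2--A.4.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:measure}}]
We first compare $K_\sigma$ with the matrices $K_\sigma^w$. By variation of constants, the final frequency at $x$ in a subpopulation equals $f_x+O(1/n)$ plus a stochastic integral whose quadratic variation is bounded by $O(1/n)$. The exponential martingale inequality, Hoeffding's inequality and a union bound give $\max_x|\hat f_x-f_x|\pto0$. Frequencies at distant loci are asymptotically independent, by the first step of the proof of Lemma \ref{lem:cycle}. Hence $p/N\pto\phi$.

Put $w_*(f)=1\{\delta\le f\le1-\delta\}/\{\phi f(1-f)\}$. For $\epsilon>0$ choose smooth functions $w_\pm\ge0$ such that
\[
w_-(f)\le(1-\epsilon)w_*(f')\le(1+\epsilon)w_*(f')\le w_+(f)\quad\text{whenever }|f-f'|\le\epsilon,
\]
and such that $w_\pm\to w_*$ boundedly and almost everywhere as $\epsilon\to0$. Since $G_x-2\hat f_x\one=H(G_x-2f_x\one)$, with probability tending to one
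\begin{equation}\label{eq:sand}
HK_\sigma^{w_-}H\le K_\sigma\le HK_\sigma^{w_+}H\quad\text{for every }\sigma .
\end{equation}

For $w_*$ the initial values in \eqref{eq:ode} are $y^{k-1}$. The series $\cK(g)=\sum_k\kappa_k(t)g^k$ satisfies $\partial_t\cK=g\cK\,\partial_g\cK$. Its value at $t=\alpha$ is therefore the solution near zero of
\begin{equation}\label{eq:K}
g\,(1+y\cK)=\cK e^{-\alpha\cK}.
\end{equation}
In particular $\kappa_k$ grows at most exponentially. The system \eqref{eq:ode} is monotone in its initial values and invariant under $\kappa_k\mapsto b^k\kappa_k$, so such a bound also holds for $w_\pm$, uniformly in $\epsilon$.

Take $W=1$. By Lemma \ref{lem:mom}, the spectral measure of $HK^{w_\pm}_1H$ at $u$, and that of $K_1^{w_\pm}$ at any coordinate vector, converge weakly in probability to compactly supported laws. As $\epsilon\to0$ their moments converge to those given by $w_*$. Call the resulting laws $F_\theta$ and $F_0$. For $z<0$, the quadratic forms of the resolvent are monotone in the matrix. Also, the resolvents of $K_1^{w}$ and $HK_1^wH$ differ by a bounded matrix of rank at most two. Hence \eqref{eq:sand} gives convergence of Stieltjes transforms on $z<0$. It follows that the spectral measure of $K$ at $u$ tends to $F_\theta$, and that its spectral measure at a uniformly chosen coordinate $I$ tends to $F_0$. The latter gives the limit of the eigenvalue distribution, and also
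\begin{equation}\label{eq:diag}
\{(z-K)^{-1}\}_{II}\pto g(z)\qquad(z\notin\mathbb R).
\end{equation}

Finally, let $g_\theta$ be the Stieltjes transform of $F_\theta$. Sorting the partitions by the part containing $1$ gives
\[
zg=1+\cK(g),\qquad zg_\theta=1+(1+\theta)\,g^{-1}\cK(g)\,g_\theta .
\]
Thus $m=\cK(g)$, and \eqref{eq:laws} follows from \eqref{eq:K}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:phase}}]
Differentiation gives $d'(\theta)=d(\theta)\cA(\theta)/(1+\theta)$. So $d$ maps $(\theta_*,\infty)$ increasingly onto $(d_*,\infty)$ and has an analytic inverse there. The first equation in \eqref{eq:laws} reads $z=d(1/m)$. Hence $m=1/d^{-1}$ continues analytically along $(d_*,\infty)$, and its derivative is unbounded at $d_*$. By Pringsheim's theorem, the largest point of the support of $F_0$ is a singularity of $m$. That point is therefore $d_*$.

The function $g/(1-\theta m)$ is meromorphic near $(d_*,\infty)$ and real on this interval. It has a pole there only if $\theta>\theta_*$. The pole is then at $d(\theta)$, with residue
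\[
\frac{g}{-\theta m'}=\frac{1+1/\theta}{d(\theta)}\,\theta d'(\theta)=\cA(\theta).
\]
There is no atom at $d_*$. This is clear if $\theta\ne\theta_*$, and for $\theta=\theta_*$ it follows from $z-d_*=O\{(m-1/\theta_*)^2\}$. So the restriction of $F_\theta$ to $[d_*,\infty)$ is $\cA(\theta)\delta_{d(\theta)}$ if $\theta>\theta_*$, and zero otherwise.

By Theorem \ref{thm:measure}, for each $\epsilon>0$ and $k_n=o(n)$ we have $d_{k_n}>d_*-\epsilon$ with probability tending to one. Also, only $o_p(n)$ eigenvalues exceed $d_*+\epsilon$. Both parts now follow from the weak convergence to $F_\theta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:shrink}}]
Let $R=(z-K)^{-1}$. Let $R_{(i)}$ be the resolvent of $K$ with row and column $i$ deleted, and $k_i$ the $i$th column of $K$ without its diagonal entry. Block inversion gives
\[
k_i^TR_{(i)}u_{(i)}=\frac{(Ru)_i}{R_{ii}}-u_i,\qquad \frac1{R_{ii}}=z-K_{ii}-k_i^TR_{(i)}k_i .
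\]
The entries of $X$ are bounded, and $|k_i^TR_{(i)}k_i|\le K_{ii}\sup_{x\ge0}|x/(z-x)|$. Hence $1/R_{ii}=O(1/|\mathrm{Im}\,z|)$ on bounded sets.

Choose a smooth extension $\tilde\chi$ of $\chi$ to $\mathbb C$ with $\bar\partial\tilde\chi=O(|\mathrm{Im}\,z|^2)$, compactly supported in a region where $g$ is analytic and nonzero. Apply the Cauchy--Pompeiu formula $\chi(x)=-\pi^{-1}\int\bar\partial\tilde\chi(z)(z-x)^{-1}d^2z$ to $\tilde\chi$ and to $\tilde\chi/g$. Since $\int\bar\partial\tilde\chi\,d^2z=0$,
\[
q_i-\{(\chi/g)(K)u\}_i=-\frac1\pi\int\bar\partial\tilde\chi\,\Big(\frac1{R_{ii}}-\frac1g\Big)(Ru)_i\,d^2z .
\]
By the Cauchy--Schwarz inequality, $n^{-1/2}$ times the sum over $i$ of the absolute values is at most
\[
\frac1\pi\int\frac{|\bar\partial\tilde\chi|}{|\mathrm{Im}\,z|}\Big(\frac1n\sum_i\Big|\frac1{R_{ii}}-\frac1g\Big|^2\Big)^{1/2}d^2z .
\]
The integrand is bounded, so this tends to zero in mean by \eqref{eq:diag}.

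Next, $s=K\chi(K)u$ and $1/g(d(\theta))=d(\theta)\theta/(1+\theta)$. On the support of $\chi$, the measure $F_\theta$ is an atom at $d(\theta)$. Theorem \ref{thm:measure} therefore gives $\|(\chi/g)(K)u-\theta s/(1+\theta)\|\pto0$. Thus the numerator in the theorem is $o_p(\sqrt n)$. The denominator is at least $|u^Ts|/\max|u_i|$, where $u^Ts\pto d(\theta)\cA(\theta)>0$ and $\max|u_i|=O(n^{-1/2})$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:white}}]
We use two published facts. The first concerns an algebra with two states \cite{bls}. Moments in the first state are sums over non-crossing partitions of products of free cumulants. Moments in the second are the same sums, with conditionally free cumulants on the outer parts. Subalgebras are conditionally free exactly when the mixed cumulants of both kinds vanish. The second fact is Voiculescu's inequality \cite{voic}, see also \cite[Proposition 7.1]{junge}: free, centered, self-adjoint variables satisfy $\|\sum b_\sigma\|\le\max\|b_\sigma\|+2(\sum\mathrm{Var}\,b_\sigma)^{1/2}$.

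The limits in Lemma \ref{lem:mom} are thus the moments of conditionally free variables $b_1,\dots,b_W$. Each has free cumulants $\kappa_k/W$ and conditionally free cumulants $(1+\theta)\kappa_k/W$.

Put $\varphi(x)=x/(x+h)$. The convergence in Lemma \ref{lem:mom} extends to products of $\varphi$ applied to the matrices. Indeed, let $\xi$ be a polynomial in the matrices applied to $u$ or to a coordinate vector. The spectral measure of any one of the matrices at $\xi$ has convergent moments. By the exponential bound on $\kappa_k$, the limit is supported in an interval that does not depend on $\xi$. So the factors $\varphi$ can be replaced one at a time, from the right, by polynomials close to $\varphi$ on that interval. In traces, centering changes each factor by a bounded matrix of rank at most two. Since $\varphi$ is operator monotone, \eqref{eq:sand} gives a corresponding sandwich for $\tilde K$. Arguing as for Theorem \ref{thm:measure}, the eigenvalue distribution of $\tilde K$ and its spectral measure at $u$ converge to the two laws $\tilde F_0$ and $\tilde F_\theta$ of $\sum_\sigma\varphi(b_\sigma)$, where now $w=w_*$.

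Let $F^W_0$ and $F^W_\theta$ be the two laws of $b_1$. As $W\to\infty$,
\[
W\!\int x^kdF_0^W\to\kappa_k,\qquad W\!\int x^kdF_\theta^W\to(1+\theta)\kappa_k\qquad(k\ge1).
\]
So $Wx\,dF^W_0$ and $Wx\,dF^W_\theta$ converge weakly to $\Lambda$ and $(1+\theta)\Lambda$, where $\Lambda$ is the compactly supported law with $k$th moment $\kappa_{k+1}$. The cumulants of $\varphi(b_1)$ equal its moments up to $O(W^{-2})$. Hence the two kinds of cumulants of $\sum_\sigma\varphi(b_\sigma)$ tend to
\[
\tilde\kappa_k=\int\frac{x^{k-1}}{(x+h)^k}\,d\Lambda(x)\qquad\text{and}\qquad(1+\theta)\tilde\kappa_k .
\]
Because $0\le\varphi\le1$, Voiculescu's inequality bounds the support of $\tilde F_0$ above by $(1+\sqrt{\tilde\kappa_1})^2+o(1)$ as $W\to\infty$.

Since $\cK(g)=\int g(1-gx)^{-1}d\Lambda(x)$, equation \eqref{eq:K} extends to $g=-1/h$. There it reads $1-y\tilde\kappa_1=h\tilde\kappa_1e^{\alpha\tilde\kappa_1}$. Consequently $\tilde\kappa_1\uparrow1/y\in(0,\infty]$ as $h\downarrow0$.

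Suppose $y=0$. As $W\to\infty$, the mean of $\tilde F_\theta$ tends to $(1+\theta)\tilde\kappa_1$ and its variance to $(1+\theta)\tilde\kappa_2\le(1+\theta)\tilde\kappa_1$. By Chebyshev's inequality, for small $h$ and large $W$ it puts mass more than $1-\epsilon$ strictly above the support of $\tilde F_0$.

Suppose $y>0$. Then $\int x^{-1}d\Lambda=1/y$, so $\tilde\kappa_k\to1/y$ for every $k$ as $h\downarrow0$. After scaling by $y$, the law $\tilde F_\theta$ therefore converges, as $W\to\infty$ and then $h\downarrow0$, to $F_\theta$ with $\alpha=0$. The calculation in the proof of Theorem \ref{thm:phase} applies to this law. It gives an atom of mass $(\theta^2-y)/\{\theta(\theta+y)\}$ strictly above $(1+\sqrt y)^2$, which is the limiting bound for the scaled support of $\tilde F_0$.

In both cases there is a level above the support of $\tilde F_0$ beyond which $\tilde F_\theta$ has more than the required mass. Only $o_p(n)$ eigenvalues of $\tilde K$ exceed this level.
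\end{proof}

\subsection{Moments of LD in the ancestral population}

Let $\nu$ now denote the ancestral population on the whole genome, a product over chromosomes. For a multiset $B$ of loci put
\[
\xi_x=\eta_x-f_x,\qquad \xi_B=\prod_{x\in B}\xi_x,\qquad D_B=\langle\nu,\xi_B\rangle .
\]
Thus $D_\emptyset=1$ and $D_{\{x\}}=0$.

Fix a list $\bx=(x_1,\dots,x_k)$ of loci, with repeats allowed. When the list is arranged along the genome it has $k-1$ gaps. We measure them in marker intervals, and take a gap between chromosomes to be infinite. Let $\ell_1\le\dots\le\ell_{k-1}$ be the sorted gaps, let $\zeta$ be the number of zero gaps, and put $\ell_0=0$ and $\ell_k=\infty$. Define
\[
\omega(0)=1,\qquad \omega(\ell)=\frac1{\varrho\ell}\quad(1\le\ell\le\infty),\qquad \Omega_r=\prod_{j=1}^r\omega(\ell_j).
\]

A \emph{monomial} is an expression $\Phi=\Psi\prod_BD_B$. Here $\Psi$ is a smooth function of the frequencies at the loci of $\bx$, and the product is over a finite list of multisets of these loci, called \emph{blocks}. Let $\mathsf v$ be the number of blocks. Let $\mathsf c$ be the number of components obtained by joining blocks that share a locus. Let $\deg x$ be the total number of copies of $x$ in the blocks, and put $\mathsf e=\sum_{x:\deg x\ge1}\lfloor(\deg x-1)/2\rfloor$. The \emph{rank} of the monomial is
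\[
\mathsf v-\mathsf c-\mathsf e+\zeta .
\]
It has the following properties.
\begin{enumerate}[(R1)]
\item Splitting a block in two, or adding or deleting an empty block, does not lower the rank.
\item Deleting one or two copies of a locus from a block that has at least two copies does not lower the rank. For $\mathsf c$ can rise, by one, only if two copies are deleted and the locus occurs elsewhere, and then $\mathsf e$ falls by one.
\item Each of the following lowers the rank by at most one: merging two blocks, inserting a locus into a block, deleting all copies of a locus from one block, and adding a block of two loci. For the last, note that inserting a locus into an empty block does not lower the rank.
\end{enumerate}

Call a monomial \emph{reduced} if each block is a set of at least two distinct loci on one chromosome. By (R1), (R2) and the identity $\xi_x^2=f_x(1-f_x)+(1-2f_x)\xi_x$, every monomial is a finite sum, possibly empty, of reduced monomials of no smaller rank.

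If $\ell_{r+1}>\ell_r$, cutting the list at the gaps $\ell_{r+1},\dots,\ell_{k-1}$ divides it into $k-r$ \emph{clusters}. Let $\Phi^{[r]}$ be $\Phi$ evaluated at the product of the marginals of $\nu$ on the clusters. Equivalently, every block is split by clusters. Put $\Delta=(\log L)^{1/2}$. Below, implied constants may depend on $k$, $\Psi$ and the pattern of the blocks, but not on $n$ or on the positions of the loci.

\begin{lemma}\label{lem:rank}
Let $\Phi$ have rank at least $r$, where $0\le r\le k$. Then $E\Phi=O(\Omega_r)$. If moreover $\ell_r<\infty$ and $\ell_{r+1}\ge\Delta\max(\ell_r,1)$, then $E\Phi=E\Phi^{[r]}+O(\Omega_r/\Delta)$.
\end{lemma}

\begin{proof}
We may assume that $\Phi$ is reduced. Say that a gap is \emph{straddled} if some block has loci on both sides of it. Let $\mathsf s$ be the number of distinct loci in the blocks. Then $2\mathsf v\le\sum\deg x\le2\mathsf s+2\mathsf e$, so $r-\zeta\le\mathsf s-\mathsf c$. A maximal run of $j$ distinct loci joined by straddled gaps contributes at most $j-1$ to $\mathsf s-\mathsf c$. Hence
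\begin{equation}\label{eq:straddle}
\text{at least $r-\zeta$ gaps are straddled, and they are positive and finite.}
\end{equation}

Write $\cL_0=\cL_{dr}+\cL_{mut}$, summed over chromosomes. For a set $B$ on one chromosome, direct differentiation gives
\[
\cL_{mut}D_B=-\mu|B|D_B,\qquad \cL_{dr}D_B=-|B|D_B+\sum_{\{x,x'\}\subset B}D_{\{x,x'\}}D_{B\setminus\{x,x'\}} .
\]
The cross terms in the chain rule for $\cL_{dr}$ are the covariances under $\nu$ of the gradients. Up to additive constants, the gradient of $f_x$ is $\xi_x$, and that of $D_B$ is $\xi_B-\sum_{x\in B}D_{B\setminus\{x\}}\xi_x$. Therefore each term of $\cL_0\Phi$ arises from $\Phi$ by a change of $\Psi$, some splits, and at most one operation from (R3). So $\cL_0\Phi$ is a finite sum of monomials of rank at least $r-1$.

Recombination preserves the frequencies, and
\[
\cL_{rec}D_B=\varrho\sum_x\big(D_{B\cap[1,x]}D_{B\cap(x,L]}-D_B\big).
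\]
Stationarity thus gives
\begin{equation}\label{eq:stat}
\lambda E\Phi=\sum_i\lambda_iE\Phi_i+E\cL_0\Phi,\qquad \lambda=\sum_i\lambda_i .
\end{equation}
Here $\Phi_i$ ranges over the monomials obtained by splitting one block at one gap that it straddles, and $\lambda_i$ is $\varrho$ times that gap. Each $\Phi_i$ has rank at least $r$, and is either zero or reduced.

The first claim is trivial for $r\le\zeta$. For $r>\zeta$, \eqref{eq:straddle} shows that $\ell_r<\infty$ and $\lambda\ge\varrho\ell_r$. By induction on $r$,
\[
|E\Phi|\le\max_i|E\Phi_i|+O\{\Omega_{r-1}/(\varrho\ell_r)\}=\max_i|E\Phi_i|+O(\Omega_r).
\]
Only a bounded number of successive splits is possible, so the claim follows.

For the second claim, there is nothing to prove unless a block meets two clusters. In that case $\lambda\ge\varrho\ell_{r+1}$, and $\lambda^{-1}E\cL_0\Phi=O(\Omega_r/\Delta)$. If $r>\zeta$ this follows from the first claim, and if $r=\zeta$ from boundedness and (B). The splits inside clusters have total weight $O(1/\Delta)$ in \eqref{eq:stat}, and $E\Phi_i$ and $E\Phi^{[r]}$ are $O(\Omega_r)$. The other splits satisfy $\Phi_i^{[r]}=\Phi^{[r]}$. Induction on the number of possible splits completes the proof.
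\end{proof}

We next find the leading term for cycles. For a cyclically ordered list of $k$ loci on one chromosome, call two cyclically consecutive entries a \emph{link}, and define $V$ recursively. If all entries coincide, $V=a_k$. Suppose the largest gap $\ell$ is unique and is straddled by exactly two of the $k$ links. The entries on its two sides then form two arcs. Close each arc into a cycle, and put
\begin{equation}\label{eq:V}
V=\frac{V(\text{left arc})\,V(\text{right arc})}{2\varrho\ell}.
\end{equation}
In all other cases put $V=0$. Note that $0\le V=O(\Omega_{k-1})$.

Call $\bx$ \emph{$r$-separated} if $\zeta\le r$, $\ell_r<\infty$, and $\ell_{j+1}\ge\Delta\max(\ell_j,1)$ for $\zeta\le j\le r$.

\begin{lemma}\label{lem:cycle}
Let $\bx$ be $r$-separated, and let each cluster $S$ have a cyclic order $e\mapsto e^+$. Then, uniformly in $\bx$,
\[
E\prod_{e=1}^kw(f_{x_e})D_{\{x_e,x_{e^+}\}}=\prod_SV(\bx_S)+o(\Omega_r).
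\]
\end{lemma}

\begin{proof}
First let $r=\zeta$, so that each cluster is a single locus. It suffices to show that frequencies at loci at least $\Delta$ apart are asymptotically independent. Lemma \ref{lem:rank} gives $ED_{\{x,x'\}}^2=O(1/\Delta)$. Let $\Psi$ be a nonconstant product, over the loci, of the Jacobi polynomials that are the eigenfunctions of the one-locus generator. Then
\[
0=E\cL_0\Psi=-bE\Psi+\sum_{x<x'}E\big[D_{\{x,x'\}}\,\partial_x\partial_{x'}\Psi\big]
\]
with a constant $b>0$. So $E\Psi\to0$, which identifies the limit as the product of the Beta laws.

Now let $r>\zeta$, and call the product $\Phi$. It has rank $r$, and it becomes reduced when the factors $D_{\{x,x\}}=f_x(1-f_x)$ are absorbed into $\Psi$. Let $b$ now be the number of links that straddle the gap $\ell_r$. It is even and positive. Every split of $\Phi$ is zero. Hence \eqref{eq:stat}, with Lemma \ref{lem:rank} applied to $\cL_0\Phi$, gives
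\[
b\varrho\ell_r\{1+O(1/\Delta)\}E\Phi=E(\cL_0\Phi)^{[r-1]}+O(\Omega_{r-1}/\Delta).
\]
The $b$ straddling factors of $\Phi$ vanish at any population in which the two sides of the gap are independent. As $\cL_0$ has order two, $(\cL_0\Phi)^{[r-1]}=0$ if $b>2$. If $b=2$, only the cross term of these two factors remains. Let their left ends be $x,\tilde x$ and their right ends $x',\tilde x'$. At such a population the cross term is
\[
\mathrm{Cov}(\xi_x\xi_{x'},\xi_{\tilde x}\xi_{\tilde x'})=D_{\{x,\tilde x\}}D_{\{x',\tilde x'\}} .
\]
This closes the two arcs as in \eqref{eq:V}, and the lemma follows by induction on $r$.
\end{proof}

\subsection{Sums over loci}

Call $\bx$ \emph{$r$-good} if it is $r$-separated, $\ell_r\le\min(L,n/\varrho)/\Delta$, and $\varrho\ell_{r+1}\ge\Delta n$. A \emph{shape} is a list of integers modulo translation.

\begin{lemma}\label{lem:sum}
For $0\le r\le k-1$ we have $N^{-k}\sum_\bx\Omega_r=O(n^{-r})$, and the lists that are not $r$-good contribute $o(n^{-r})$. If $T_k(\ell)$ is the sum of $V$ over the shapes of length $k$ with all gaps at most $\ell$, then $(n/N)^{k-1}T_k(L)\to\kappa_k$.
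\end{lemma}

\begin{proof}
Up to a bounded number of choices, $\bx$ is determined by its $r$ smallest gaps and the positions of its $k-r$ clusters. Since $\sum_{\ell\le L}\omega(\ell)=O(N/n)$, the first bound follows.

If $\Omega_r\neq0$ and $\bx$ is not $r$-good, then one of the following holds.
\begin{itemize}
\item For some $j<r$, the gap $\ell_{j+1}$ lies between $\max(\ell_j,1)$ and $\Delta\max(\ell_j,1)$.
\item The gap $\ell_r$ lies between $\min(L,n/\varrho)/\Delta$ and $L$. The lower limit is at least a constant times $L/(\Delta\log L)$.
\item Two clusters lie within $\Delta n/\varrho=o(N)$ of each other.
\end{itemize}
In the first two cases the sum of $\omega$ over the restricted gap is $O(\varrho^{-1}\log\log L)=o(N/n)$. In the third, one cluster has only $o(N)$ positions. This proves the second bound.

In \eqref{eq:V}, the left arc is specified by its first index and its length. Therefore $T_k(0)=a_k$ and
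\[
T_k(\ell)-T_k(\ell-1)=\frac{k}{2\varrho\ell}\sum_{j=1}^{k-1}T_j(\ell-1)T_{k-j}(\ell-1).
\]
After multiplication by $(n/N)^{k-1}$, this is Euler's scheme for \eqref{eq:ode} with steps $n/(N\varrho\ell)$. The steps tend to zero uniformly, and their sum over $\ell\le L$ tends to $\alpha$.
\end{proof}

\subsection{The subdivided population}

Let $\Gamma$ be a multigraph, with loops allowed, whose vertices are distinct sampled individuals. Let it have $k$ edges, each colored by a segment $\sigma(e)$. Let $r$ be the number of vertices minus the number of components. Then $\beta=k-r$ is the dimension of the cycle space. Call a partition $\cP$ of the edges \emph{admissible} if it consists of exactly $\beta$ cycles and any number of paths, each of one color. Loops and pairs of parallel edges count as cycles. For a path $S$ with ends in subpopulations $j$ and $j'$, put $\Theta_S=\Theta_{jj'}$.

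\begin{lemma}\label{lem:graph}
As $n\to\infty$,
\[
n^rE\prod_{e=\{i,i'\}}(K^w_{\sigma(e)})_{ii'}\to\sum_{\cP\text{ admissible}}\ \prod_{S\in\cP}\frac{\kappa_{|S|}}W\prod_{\text{paths }S\in\cP}\Theta_S .
\]
\end{lemma}

\begin{proof}
We first prove the haploid version. In it the vertices are sampled haploid genomes, an edge stands for $N^{-1}\sum_xw(f_x)\xi_x^i\xi_x^{i'}$ summed over its segment, and $\Theta$ is replaced by $\Theta/2$.

\emph{Duality.} Assign a locus $x_e$ to each edge. Each vertex gives a block, consisting of the loci of its half-edges and labeled by its subpopulation. Split the blocks by chromosome. We need the expectation of $\prod_ew(f_{x_e})\prod_B\langle\nu_{j(B)},\xi_B\rangle$ at time $\tau/n$. Condition on the ancestral population, so that the $f_x$ are constants. On such products the generator acts as that of the following Markov chain, which is the usual ancestral process with recombination \cite{hudson}.
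\begin{itemize}
\item A block splits at rate $\varrho$ at each marker interval that it straddles, and both parts keep its label.
\item A block changes its label from $j$ to $j'$ at rate $nQ_{jj'}$.
\item Two blocks on the same chromosome with the same label $j$ merge at rate $c_j$.
\item For each locus $x$ of a block, at rate $\mu$, its $b$ copies in that block are deleted and the product is multiplied by $\{(1-f_x)^b+(-f_x)^b\}/2$.
\end{itemize}
The two evolutions solve the same finite linear system. So we may run the chain for time $\tau/n$, independently of $\nu$, drop the labels, and take the expectation of the resulting monomial under the ancestral law.

Call the last two kinds of event \emph{slow}. Their total rate is bounded. The initial monomial has $\mathsf e=\zeta$, so its rank is at least $r$. After $l$ slow events the rank is at least $r-l$, by (R1) and (R3). Histories with more than $r$ slow events contribute $O(n^{-r-1})$. By Lemma \ref{lem:rank}, those with exactly $l\le r$ contribute $O(n^{-l}\Omega_{r-l})$, which is zero if $r-l=k$. By Lemma \ref{lem:sum}, for each $l$ we may restrict to $(r-l)$-good lists and neglect terms that are uniformly $o(n^{-l}\Omega_{r-l})$. Such a list has $\beta+l$ clusters. By Lemma \ref{lem:rank}, we may split the final monomial by clusters.

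\emph{Leading histories.} Call a history \emph{regular} if no split occurs inside a cluster, and every label change and slow event occurs at a time when no block meets two clusters. Irregular histories with $l$ slow events have probability $O(n^{-l}/\Delta)$. To see this, generate the slow events by thinning a Poisson clock of constant rate. More than $l$ rings have probability $O(n^{-l-1})$, so condition on exactly $l$ rings, which occur at uniform times. Splits inside clusters have rate $O(n/\Delta)$. A block meeting two clusters can appear only at time zero or at a ring, and all such blocks are split within a time of mean $O\{1/(\Delta n)\}$. The chance that a label change or another ring falls in these intervals is $O(1/\Delta)$.

In a regular history, each slow event alters the blocks restricted to at most one cluster, and the splits alter none. So at least $\beta$ clusters are unaltered. Identify a cluster with the subgraph formed by its edges. If the final monomial is nonzero, no cluster ends with a block of size one. Each unaltered cluster therefore has minimum degree at least two, and contains a cycle. The cycle spaces of edge-disjoint subgraphs are independent subspaces of the cycle space of $\Gamma$. It follows that exactly $\beta$ clusters are unaltered, that each of them is a single cycle, and that the other $l$ clusters are forests altered by exactly one event each. A nonempty forest has at least two leaves, a mutation acts on one block, and a merger acts on two. So each forest is a path, and its event is the merger of its two ends.

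After the initial splits, the $2l$ end blocks have the labels of their vertices and migrate independently. The probability of these histories is therefore $\prod_S\{\Theta_S/(2n)\}+o(n^{-l})$, with the product over the paths. They end with every cluster closed into a cycle, so Lemma \ref{lem:cycle} gives the value $\prod_SV(\bx_S)+o(\Omega_{r-l})$.

It remains to sum over the good lists with a given partition into clusters. Each cluster has diameter $o(L)$. It can be placed in $\{1+o(1)\}N/W$ ways if its edges have one color, and in $o(N)$ ways otherwise. The shapes and placements excluded by goodness are negligible, by the estimates in the proof of Lemma \ref{lem:sum}. As $r-l=\sum_S(|S|-1)$, that lemma gives a factor $\kappa_{|S|}/W$ for each cluster. This proves the haploid version.

\emph{Diploid individuals.} Write $G_{ix}-2f_x=\xi_x^{i,1}+\xi_x^{i,2}$. The product becomes $2^{-k}$ times a sum over the assignments of half-edges to haplotypes. Each assignment gives a graph $\Gamma'$ obtained from $\Gamma$ by splitting vertices, so $r(\Gamma')\ge r$. Only the case of equality contributes. The two graphs then have the same cycle space, so an admissible partition of $\Gamma'$ is admissible for $\Gamma$. Conversely, an admissible partition of $\Gamma$ with $l$ paths is preserved by exactly $2^{k+l}$ assignments, since one haplotype is chosen at each vertex of each part. The remaining factor $2^l$ turns $\Theta/2$ into $\Theta$.
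\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:mom}}]
Put $Y=K^w_{\sigma_1}\cdots K^w_{\sigma_k}$. Expand $(U^TYU)_{jj'}$ as a sum over walks $i_0,\dots,i_k$, and group the walks by their pattern of coincidences. A pattern defines a connected graph $\Gamma$ with $r+1$ vertices, each of whose edges is traversed once. For given subpopulations of the vertices, the number of walks times the normalization of $U$ is asymptotic to $n^r(\pi_j\pi_{j'})^{-1/2}$ times the product of the proportions $\pi$ over the vertices. By Lemma \ref{lem:graph}, the expectation converges to a sum over the pairs formed by a pattern and an admissible partition.

The cycles of an admissible partition are an edge-disjoint basis of the cycle space. Hence they are the only cycles of $\Gamma$, and all edges of the paths are bridges. Let $S$ be the part that contains the first edge of the walk. Deleting its edges leaves one component for each vertex of $S$. So the walk traverses the edges of $S$ in order, makes a closed walk between each two consecutive ones, and then continues from the vertex at which $S$ ends. These subsidiary walks may be empty. They are vertex-disjoint, and the closed ones contain no bridges. Conversely, any choice of such walks, with admissible partitions, gives a pair.

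By induction, the pairs correspond to the non-crossing partitions $\cP$ with parts of one color, in which each outer part is declared a cycle or a path and each inner part is a cycle. After summing over the subpopulations of the vertices, an outer cycle contributes the matrix $I$ and an outer path the matrix $\cT$. Hence
\begin{equation}\label{eq:UYU}
E\,U^TYU\to\sum_\cP\kappa_\cP(I+\cT)^{\mathrm{out}(\cP)}.
\end{equation}
In the second moment of an entry, pairs of walks that share a vertex form a connected graph and contribute $O(1/n)$. For disjoint walks the limit in Lemma \ref{lem:graph} factorizes. So \eqref{eq:UYU} also holds in probability without the expectation.

For $Y_{ii}$ the walk is closed, so there are no paths, and $EY_{ii}\to\sum_\cP\kappa_\cP$. In $EY_{ii}^2$, the edges of each of the two closed walks form an element of the cycle space. Each cycle of an admissible partition therefore lies within one walk. The dimension of the cycle space is then the sum of the dimensions for the two walks, which forces them to share only the vertex $i$. So the limit factorizes again. This proves the first claim, and it is uniform in $i$ because individuals of one subpopulation are exchangeable.

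Finally, $H=I-Ub_nb_n^TU^T$ with $b_n=(\sqrt{n_j/n})_j$, and $I-b_nb_n^T\to P$. Expand each $H$ in the second claim and apply \eqref{eq:UYU} to the resulting factors. A term $-b_nb_n^T$ can occur only at the two ends or between consecutive outer parts. Summing over these choices inserts $P$ at each such place. The limit is therefore
\[
\sum_\cP\kappa_\cP\,a^T\{P(I+\cT)P\}^{\mathrm{out}(\cP)}a=\sum_\cP\kappa_\cP(1+\theta)^{\mathrm{out}(\cP)}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{by} Bai, Z. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. \emph{J. Multivariate Anal.} 106, 167--177.
\bibitem{bbp} Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 1643--1697.
\bibitem{bs} Bhaskar, A. and Song, Y. S. (2011). Closed-form asymptotic sampling distributions under the coalescent with recombination for an arbitrary number of loci. arXiv:1107.4700.
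\bibitem{biane} Biane, P. (1997). Free Brownian motion, free stochastic calculus and random matrices. \emph{Fields Inst. Commun.} 12, 1--19.
\bibitem{bls} Bo\.zejko, M., Leinert, M. and Speicher, R. (1996). Convolution and limit theorems for conditionally free random variables. \emph{Pacific J. Math.} 175, 357--388.
\bibitem{carroll} Carroll, J. D. (1968). Generalization of canonical correlation analysis to three or more sets of variables. \emph{Proc. 76th Annual Convention of the APA}, 227--228.
\bibitem{dl} Dey, R. and Lee, S. (2016). Asymptotic properties of principal component analysis and shrinkage-bias adjustment under the generalized spiked population model. arXiv:1607.08647.
\bibitem{dy} Ding, X. and Yang, F. (2021). Spiked separable covariance matrices and principal components. \emph{Ann. Statist.} 49, 1113--1138.
\bibitem{ek} Ethier, S. N. and Kurtz, T. G. (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.
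\bibitem{fr} Feldman, M. J. and Rosset, S. (2026). A high-dimensional theory of PCA in spatial population genetics. arXiv:2612.29368.
\bibitem{goddard} Goddard, M. (2009). Genomic selection: prediction of accuracy and maximisation of long term response. \emph{Genetica} 136, 245--257.
\bibitem{hudson} Hudson, R. R. (1983). Properties of a neutral allele model with intragenic recombination. \emph{Theor. Popul. Biol.} 23, 183--201.
\bibitem{junge} Junge, M. (2005). Embedding of the operator space OH and the logarithmic `little Grothendieck inequality'. \emph{Invent. Math.} 161, 225--286.
\bibitem{lms} Lambert, A., Mir\'o Pina, V. and Schertzer, E. (2018). Chromosome painting: how recombination mixes ancestral colors. arXiv:1807.09116.
\bibitem{lawson} Lawson, D. J., Hellenthal, G., Myers, S. and Falush, D. (2012). Inference of population structure using dense haplotype data. \emph{PLoS Genet.} 8, e1002453.
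\bibitem{lzw} Lee, S., Zou, F. and Wright, F. A. (2010). Convergence and prediction of principal component scores in high-dimensional settings. \emph{Ann. Statist.} 38, 3605--3629.
\bibitem{male} Male, C. (2020). Traffic distributions and independence: permutation invariant random matrices and the three notions of independence. \emph{Mem. Amer. Math. Soc.} 267.
\bibitem{mcvean} McVean, G. (2009). A genealogical interpretation of principal components analysis. \emph{PLoS Genet.} 5, e1000686.
\bibitem{ok} Ohta, T. and Kimura, M. (1969). Linkage disequilibrium at steady state determined by random genetic drift and recurrent mutation. \emph{Genetics} 63, 229--238.
\bibitem{ppr} Patterson, N., Price, A. L. and Reich, D. (2006). Population structure and eigenanalysis. \emph{PLoS Genet.} 2, e190.
\bibitem{paul} Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17, 1617--1642.
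\bibitem{price} Price, A. L. et al. (2006). Principal components analysis corrects for stratification in genome-wide association studies. \emph{Nat. Genet.} 38, 904--909.
\bibitem{voic} Voiculescu, D. (1986). Addition of certain non-commuting random variables. \emph{J. Funct. Anal.} 66, 323--346.
\end{thebibliography}

\end{document}
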